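\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\def\I{\mathbb{I}}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\Ac{{\cal A}}
\def\Cc{{\cal C}}
\def\Ec{{\cal E}}
\def\Fc{{\cal F}}
\def\Lc{{\cal L}}
\def\Sc{{\cal S}}
\def\eps{\varepsilon}
\def\ep{\hbox{ }\hfill$\Box$\medskip}
\def\pf{\noindent{\bf Proof.} }

\begin{document}

\title{On the local time form of the smooth-fit property\\
for optimal switching in Brownian and Poisson filtrations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal switching between finitely many regimes, with constant
positive costs satisfying the triangle inequality and with profit rates that
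are arbitrary integrable adapted processes. No Markov property, regularity or
nondegeneracy is assumed. If the filtration is generated by Brownian motions
and a Poisson random measure, we prove that smooth fit always holds in the
local time sense: the gap between a value process and a switching obstacle has
no local time at zero. The reason is that, in such a filtration, the local time
of every semimartingale is singular with respect to Lebesgue measure. In the
Brownian case we deduce an exact representation of the value processes, the
stability of nondegenerate switching regions, and the early exercise premium
formula for optimal stopping of any It\^o process of class (D). Smooth fit may
fail if a Brownian motion merely has the predictable representation property.
\end{abstract}

\vspace{4mm}
\noindent{\bf Key words:} Optimal switching, smooth-fit principle, local time,
reflected BSDE, Brownian filtration, sticky Brownian motion.

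\vspace{2mm}
\noindent{\bf MSC Classification (2020):} 60G40, 60J55, 60G44, 93E20.

\section{Introduction}

We consider a system that can be run in any of $d$ regimes. Regime $i$ yields
profit at rate $f^i_t$, and passing from $i$ to $j$ costs $g_{ij}$. The
controller chooses switching times $\tau_n$ and new regimes $\kappa_n$, hence
a regime process $I$, so as to maximize
\[
E\Big[\int_0^\infty e^{-\rho t}f_t^{I_t}\,dt
-\sum_n e^{-\rho\tau_n}g_{\kappa_{n-1}\kappa_n}\Big].
\]
The $f^i$ are arbitrary integrable adapted processes. They may, for instance,
be measurable functions of the past of a degenerate diffusion in any
dimension. Let $Y^i_t$ be the value at time $t$ in regime $i$. The gap
\[
G^{ij}=Y^i-Y^j+g_{ij}
\]
is nonnegative, and it vanishes when switching from $i$ to $j$ is optimal.

For a one-dimensional nondegenerate diffusion, Pham \cite{pham} proved by
viscosity arguments that the value functions are $C^1$. This smooth-fit
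property underlies the explicit solutions of \cite{lyvpha}. See \cite{bayega}
for another approach, \cite{hajeo} for a recent finite horizon result, and
\cite{lenbel}, \cite{ale} for elliptic systems. It is left open in
\cite{pham} how to obtain smooth fit in switching problems from local times,
as was done for optimal stopping in \cite{jac}. The question concerns more
than the choice of a proof. In the non-Markovian theory \cite{djehampop},
\cite{hutan}, \cite{hamzha} there is no function to differentiate, whereas the
local time $L(G^{ij})$ of the gap at zero is always defined. For a
one-dimensional nondegenerate diffusion, a kink at a switching threshold shows
up as a nonzero local time. We therefore say that \emph{smooth fit holds} if
$L(G^{ij})=0$.

Stochastic calculus goes part of the way. For optimal stopping, Jacka
\cite{jac} proved that the local time of the gap is dominated by the
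decreasing part of the drift of the reward, and gave an example where it does
not vanish. For an It\^o reward it is thus absolutely continuous in time.
Accordingly, El Karoui, Kapoudjian, Pardoux, Peng and Quenez
\cite[Section 4]{elk5} identify the reflecting process of a reflected BSDE up
to an unknown factor in $[0,1]$. The factor is one exactly when smooth fit
holds, and this is what the early exercise premium formula asserts. Such
formulas have been proved in Markovian models, using information on the value
function or on the stopping region, see \cite{jac}, \cite{kliroz},
\cite{lammik}. The obstruction in general is that a local time can be
absolutely continuous without being zero, as it is for sticky Brownian motion.

Our main concern is to show that this obstruction never occurs when the
information comes from Brownian and Poisson noise. We prove that \emph{in such
a filtration the local time of every semimartingale is singular with respect
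to Lebesgue measure} (Theorem \ref{thmsing}). In particular, two It\^o
processes of a Brownian filtration have the same drift almost everywhere on
the set where they coincide. To our knowledge these facts are new. They give
smooth fit for the problem above, and for every obliquely reflected system
with constant positive costs satisfying the triangle inequality, whatever its
drivers. In the Brownian case they also give the stability of switching
regions, and they show that the factor in \cite{elk5} is always one. An
example shows that martingale representation is not enough for these
conclusions.

We compare a process with a copy of itself driven by a slightly perturbed
noise. This idea is due to Tsirelson \cite{tsi97}, as is the observation that
the two copies produce no common local time; see also \cite{beksy},
\cite{emeyor}, and \cite{tsi04} for perturbations of general noises. Warren
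\cite{war99} used it to prove that sticky Brownian motion cannot be realized
in a Brownian filtration. This is the closest earlier result, and Theorem
\ref{thmsing} extends it from one diffusion to all semimartingales. We add two
ingredients. One is a convexity argument at the common zeros of the copies,
which allows jumps and arbitrary drifts. The other is a passage to the limit
that separates the absolutely continuous part of the drift from its singular
part.

Section 2 sets up the problem and states the main result. Section 3 describes
the reflected system solved by the value processes. The singularity of local
times is proved in Section 4, and smooth fit in Section 5. Section 6 treats
stability and optimal stopping, and gives the local time proof of the
one-dimensional theorem asked for in \cite{pham}.

\section{Problem formulation and assumptions}

Let $(\Omega,\Fc,\F=(\Fc_t)_{t\ge0},P)$ satisfy the usual conditions. Our
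essential assumption bears on the filtration.

\medskip
\noindent{\bf (H1)}\quad $\F$ is the usual augmentation of the filtration
generated by three independent objects: a random variable $\zeta$ known at
time $0$, a finite or countable family $W$ of independent Brownian motions,
and a Poisson random measure $N$ on $(0,\infty)\times\Ec$ with intensity
$dt\,\nu(de)$, where $\nu$ is a $\sigma$-finite measure on a Polish space $\Ec$.
\medskip

\noindent Any of the three may be absent. The case $\nu=0$ is called the
\emph{Brownian case}. Let $\I_d=\{1,\dots,d\}$ with $d\ge2$, let $\rho>0$, and
let $\pi$ be the finite measure $e^{-\rho t}dt\,dP$. For processes, ``a.e.''
refers to $\pi$. On the profits and the costs we assume:

\medskip
\noindent{\bf (H2)}\quad $f^i$ is progressively measurable and belongs to
$L^1(\pi)$, for all $i\in\I_d$.

\medskip
\noindent{\bf (H3)}\quad The constants $g_{ij}$ satisfy $g_{ii}=0$, $g_{ij}>0$
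for $i\ne j$, and $g_{ik}\le g_{ij}+g_{jk}$.
\medskip

A control starting at time $t$ in regime $\kappa_0=i$ is a sequence
$\alpha=(\tau_n,\kappa_n)_{n\ge1}$. Here
$t=\tau_0\le\tau_1\le\tau_2\le\cdots\le\infty$ are stopping times tending to
infinity, and $\kappa_n\in\I_d\setminus\{\kappa_{n-1}\}$ is
$\Fc_{\tau_n}$-measurable. We write $\Ac^i_t$ for the set of these controls,
and $I_s=\kappa_n$ for $\tau_n\le s<\tau_{n+1}$. Discounted quantities are
zero at time $\infty$. The total profit and the value processes are
\[
\Pi_t(\alpha)=\int_t^\infty e^{-\rho s}f^{I_s}_s\,ds
-\sum_{n\ge1}e^{-\rho\tau_n}g_{\kappa_{n-1}\kappa_n},\qquad
Y^i_t=e^{\rho t}\mathop{\rm ess\,sup}_{\alpha\in\Ac^i_t}
E[\Pi_t(\alpha)\,|\,\Fc_t].
\]
By Theorem \ref{thmdp} below, the $Y^i$ have c\`adl\`ag versions which are
semimartingales, and $G^{ij}=Y^i-Y^j+g_{ij}\ge0$. As in \cite{pham}, we define
the switching region, the continuation region, and the region where one
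switches to $j$ and stays there:
\begin{equation}\label{regions}
\Sc_i=\bigcup_{j\ne i}\{G^{ij}_-=0\},\qquad \Cc_i=\Sc_i^c,\qquad
\Sc_{ij}=\{G^{ij}_-=0\}\cap\Cc_j\quad(j\ne i).
\end{equation}
These are predictable subsets of $(0,\infty)\times\Omega$.

The local time at zero of a semimartingale $X$ is defined by the Meyer--Tanaka
formula
\begin{equation}\label{tanaka}
X_t^+=X_0^++\int_0^t1_{\{X_{s-}>0\}}dX_s
+\sum_{0<s\le t}\big(1_{\{X_{s-}>0\}}X_s^-+1_{\{X_{s-}\le0\}}X_s^+\big)
+\tfrac12L_t(X).
\end{equation}
The sum converges, $L(X)$ is continuous and nondecreasing, and $dL(X)$ is
carried by $\{X_-=X=0\}$, see \cite[Section IV.7]{pro}. When $X\ge0$ the
formula reads
\begin{equation}\label{Lpos}
\tfrac12L_t(X)=\int_0^t1_{\{X_{s-}=0\}}dX_s
-\sum_{0<s\le t}1_{\{X_{s-}=0\}}\Delta X_s.
\end{equation}
We can now state the main result.

\begin{Theorem}\label{thmmain}
Under {\bf (H1)}, {\bf (H2)} and {\bf (H3)}, we have $L(G^{ij})=0$ for all
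$i\ne j$. In the Brownian case the $Y^i$ are continuous, and the following
also hold.

\smallskip
\noindent{\rm (i)} Almost surely, for all $t$,
\[
\lim_{\eps\downarrow0}\frac1\eps\int_0^t1_{\{G^{ij}_s<\eps\}}\,
d\langle Y^i-Y^j\rangle_s=0.
\]

\noindent{\rm (ii)} There is a process $\hat f^i$, unique a.e., equal to $f^i$
a.e.\ on $\Cc_i$ and to $f^j-\rho g_{ij}$ a.e.\ on $\Sc_{ij}$ for each
$j\ne i$. It satisfies
\[
Y^i_t=E\Big[\int_t^\infty e^{-\rho(s-t)}\hat f^i_s\,ds\,\Big|\,\Fc_t\Big].
\]

\noindent{\rm (iii)} Suppose that the profits are bounded. Almost surely, for
all $a<t$ such that $G^{ij}_a=0$ and $G^{ij}>0$ on $(a,t]$, we have
$\int_a^t ds/G^{ij}_s=\infty$. In particular
$\liminf_{h\downarrow0}h^{-\beta}G^{ij}_{a+h}=0$ for every $\beta<1$.
\end{Theorem}

Statement (i) says that the volatilities of $Y^i$ and $Y^j$ match, in an
averaged sense, near the switching region. Statement (iii) holds at every exit
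from this region. At a kink the gap would open like $\sqrt h$ and the integral
would converge. With merely measurable profits we make no claim of pointwise
continuity for the volatilities.

\section{Dynamic programming and system of reflected equations}

Assumption {\bf (H1)} is not used in this section. The following notion takes
the place of the system of variational inequalities.

\begin{Definition}\label{defsys}
A \emph{reflected system} is a family $(Y^i)_{i\in\I_d}$ of semimartingales
\[
dY^i_t=-F^i_t\,dt-dK^i_t+dM^i_t
\]
such that $G^{ij}=Y^i-Y^j+g_{ij}\ge0$ for all $i,j$. Here $F^i$ is progressive
with locally integrable paths, $M^i$ is a local martingale, and $K^i$ is a
predictable nondecreasing process such that $dK^i$ is carried by the set
$\Sc_i$ of \eqref{regions}.
\end{Definition}

\begin{Theorem}\label{thmdp}
Under {\bf (H2)} and {\bf (H3)}, the value processes have versions which form
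a reflected system with $F^i=f^i-\rho Y^i$. Moreover $dK^i=k^i\,dt$ with
$0\le k^i\le\max_{j,l}|f^j-f^l|$, and for every stopping time $\tau$,
\begin{equation}\label{rep}
e^{-\rho\tau}Y^i_\tau
=E\Big[\int_\tau^\infty e^{-\rho s}(f^i_s+k^i_s)\,ds\,\Big|\,\Fc_\tau\Big].
\end{equation}
\end{Theorem}
\pf Results of this type are well known, see \cite{djehampop}. A proof in the
present generality is given in the appendix. \ep

\begin{Remark}
{\rm Definition \ref{defsys} puts no structure on $F^i$. It thus covers any
solution of an obliquely reflected BSDE with constant costs, stopped at its
terminal time, by taking for $F^i$ the driver evaluated along the solution.
This includes problems where the regime changes the drift of the state through
a change of probability \cite{hutan}.}
\end{Remark}

We next record what Tanaka's formula gives by itself.

\begin{Lemma}\label{lemdrift}
Let $X=X_0+M+V$ be nonnegative, where $M$ is a local martingale and $V$ is
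predictable with finite variation. Then the nondecreasing process
$\sum_{s\le\cdot}1_{\{X_{s-}=0\}}\Delta X_s$ has a compensator $J(X)$, and
\begin{equation}\label{drift}
1_{\{X_-=0\}}\,dV=\tfrac12\,dL(X)+dJ(X).
\end{equation}
\end{Lemma}
\pf By \eqref{Lpos}, the sum differs by a local martingale from the
predictable finite variation process $\int1_{\{X_-=0\}}dV-\frac12L(X)$. Hence
it is locally integrable, and this process is its compensator. \ep

\section{Singularity of local times}

\begin{Theorem}\label{thmsing}
Assume {\bf (H1)}. Let $X$ be any semimartingale and $m$ any deterministic
locally finite measure on $[0,\infty)$. Then, almost surely, $dL(X)$ is
singular with respect to $m$.
\end{Theorem}

We begin with some reductions. Formula \eqref{tanaka}, applied to $X$ and to
$X-1$, together with \eqref{Lpos}, gives $L(X)=L(X^+)=L(X^+\wedge1)$. So we
may suppose that $0\le X\le1$. Then $X=X_0+M+V$, where $M$ is a local
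martingale, $V$ is predictable with finite variation, and both have bounded
jumps. By stopping, we may suppose that $M$ and the total variation of $V$ are
bounded, and we work on a fixed interval $[0,T]$. By \eqref{drift}, $L_T(X)$
is bounded too. The martingale representation theorem gives predictable $Z$
and $U$ such that
\[
M_t=\int_0^tZ_s\cdot dW_s+\int_0^t\!\!\int_\Ec U_s(e)\,
\big(N(ds,de)-ds\,\nu(de)\big).
\]

We now perturb the noise. Fix $r\in(0,1)$. On an auxiliary space take
independent objects $\zeta,W,\hat W,N^0,N^1,N^2$, where $\hat W$ has the law
of $W$, and $N^0,N^1,N^2$ are Poisson measures whose intensities are
$dt\,\nu(de)$ multiplied by $r$, $1-r$, $1-r$. Set
\[
N=N^0+N^1,\qquad N'=N^0+N^2,\qquad W'=rW+\sqrt{1-r^2}\,\hat W.
\]
Both $(\zeta,W,N)$ and $(\zeta,W',N')$ have the law of the original triple.
Every $\Fc_\infty$-measurable variable or process $\eta$ is a functional of
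that triple, so it has two copies on the new space. We call them $\eta$ and
$\eta'$. We use the filtration generated by all six objects. In it $M$ and
$M'$ are martingales, with the above representation in terms of $(Z,U,W,N)$
and $(Z',U',W',N')$ respectively. We have
\begin{equation}\label{stable}
\lim_{r\uparrow1}E|\eta-\eta'|=0\qquad\mbox{for every integrable }\eta.
\end{equation}
This is clear if $\eta$ is the product of a bounded function of $\zeta$ and a
bounded continuous function of finitely many values of $W$ and of $N$ on sets
of finite intensity. Such variables span a dense subspace of $L^1$, and
$E|\eta-\eta'|\le2E|\eta|$, so \eqref{stable} follows.

In the next two lemmas $r$ is fixed. Let $\xi=(X,X')$ and
\[
\Gamma=\{y\in\R^2:\ y_1>0,\ \tfrac18\le y_2/y_1\le8\},\qquad
q(y,a)=\frac{a^2}{|y|+|a|}.
\]
For a function $\Phi$ differentiable at $y$, put
$B_\Phi(y,z)=\Phi(y+z)-\Phi(y)-\nabla\Phi(y)\cdot z$. We write simply $B$ when
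$\Phi$ is the Euclidean norm. If $y$ and $y+z$ are nonzero and make an angle
$\vartheta$, then
\begin{equation}\label{angle}
B(y,z)=|y+z|(1-\cos\vartheta)\ge\tfrac12|y+z|\sin^2\vartheta
=\frac{(y_1z_2-y_2z_1)^2}{2|y|^2|y+z|}.
\end{equation}

Convexity of the norm controls the angular motion of $\xi$. Since $r<1$, this
controls all of its motion inside $\Gamma$.

\begin{Lemma}\label{lemenergy}
The following three quantities are almost surely finite:
\[
\int_0^T1_\Gamma(\xi_{t-})\frac{|Z_t|^2+|Z'_t|^2}{|\xi_{t-}|}\,dt,\qquad
\sum_{t\le T}1_{\{\xi_{t-}\ne0\}}B(\xi_{t-},\Delta\xi_t),
\]
\[
\sum_{t\le T}1_\Gamma(\xi_{t-})
\big(q(\xi_{t-},\Delta X_t)+q(\xi_{t-},\Delta X'_t)\big).
\]
\end{Lemma}
\pf Apply It\^o's formula to $(\delta^2+|\xi|^2)^{1/2}$. This function is
convex and its gradient is bounded by one. So the second order term and the
jump term are nonnegative, and their expectations are bounded uniformly in
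$\delta$. Let $\delta\downarrow0$. By Fatou's lemma the second quantity is
integrable, and so is
\[
\int_0^T1_{\{\xi_-\ne0\}}\,
\frac{(X'_-)^2|Z|^2-2rX_-X'_-\,Z\cdot Z'+X_-^2|Z'|^2}{|\xi_-|^3}\,dt.
\]
The numerator is at least $(1-r)\big((X'_-)^2|Z|^2+X_-^2|Z'|^2\big)$. On
$\Gamma$ both coordinates are comparable to the norm. Hence the first quantity
is integrable.

The predictable processes $V$ and $V'$ do not jump at the times of the Poisson
atoms, and $N^0,N^1,N^2$ have no such time in common. At an atom $(t,e)$ of
$N^1$ we therefore have $\Delta\xi_t=(U_t(e),0)$. By \eqref{angle},
$B(y,(a,0))\ge c\,q(y,a)$ for $y\in\Gamma$, with an absolute constant $c>0$.
Thus the predictable function
$H_t(e)=1_\Gamma(\xi_{t-})q(\xi_{t-},U_t(e))1_{\{t\le T\}}$ satisfies
$E\int H\,dN^1<\infty$. By the compensation formula,
\[
E\int H\,dN=\frac1{1-r}\,E\int H\,dN^1<\infty.
\]
The remaining jumps of $X$ are those of $V$. They are summable, and
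$q(y,a)\le|a|$. The same argument with $N^2$ applies to $X'$. \ep

The next lemma says that local time gained at the common zeros of the two
copies drives them apart. The constant does not depend on $r$.

\begin{Lemma}\label{lemcorner}
We have $1_{\{X'_-=0\}}\,dL(X)\le2\,dL(|X-X'|)$.
\end{Lemma}
\pf Let $O=\{\xi_-=0\}$. Choose a smooth $\chi:\R\to[0,1]$, supported in
$[\frac14,4]$ and equal to one on $[\frac12,2]$. Put
$\Psi(y)=y_1\chi(y_2/y_1)$ if $y_1>0$, and $\Psi(y)=0$ otherwise. This
function is smooth outside the origin and positively homogeneous of degree one.

\smallskip
\noindent{\bf 1.} We show that $\Psi(\xi)$ is a semimartingale and that
$1_O\,dL(\Psi(\xi))=0$. Let $\Psi_\delta(y)=\Psi(y)\varphi(|y|/\delta)$, where
$\varphi$ is smooth with values in $[0,1]$, vanishes on $[0,1]$, and equals
one on $[2,\infty)$. Then $\Psi_\delta$ is smooth, and uniformly in $\delta$,
\[
|\nabla\Psi_\delta|\le C,\qquad |D^2\Psi_\delta(y)|\le C1_\Gamma(y)/|y|.
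\]
Let $y$ and $y+z$ lie in $[0,\infty)^2$. There are three cases.

$\bullet$ If $y\in\Gamma$, use Taylor's formula when $|z|\le|y|/2$ and the
gradient bound otherwise. This gives
$|B_{\Psi_\delta}(y,z)|\le C|z|^2/(|y|+|z|)\le C\big(q(y,z_1)+q(y,z_2)\big)$.

$\bullet$ If $y\notin\Gamma$ and $y\ne0$, then
$B_{\Psi_\delta}(y,z)=\Psi_\delta(y+z)\in[0,|y+z|]$. This is zero unless the
angle between $y$ and $y+z$ exceeds a positive absolute constant. By
\eqref{angle}, it is at most $CB(y,z)$.

$\bullet$ If $y=0$, then $0\le B_{\Psi_\delta}(0,z)\le z_1$. Recall that
$\sum_{t\le T}1_{\{X_{t-}=0\}}\Delta X_t<\infty$.

\smallskip
By Lemma \ref{lemenergy}, dominated convergence applies pathwise to the second
order term and to the jump term in It\^o's formula for $\Psi_\delta(\xi)$. The
dominated convergence theorem for stochastic integrals applies to the first
order term. As $\delta\downarrow0$ we obtain
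\[
\Psi(\xi_t)=\Psi(\xi_0)+\int_0^t1_{O^c}\nabla\Psi(\xi_{s-})\cdot d\xi_s
+A_t+\sum_{s\le t}1_O(s)\Psi(\xi_s),
\]
where $A$ has finite variation and $1_O\,dA=0$. Integrating $1_O$ against this
identity and using \eqref{Lpos} proves the claim.

\smallskip
\noindent{\bf 2.} The semimartingale $Q=2|X-X'|+\Psi(\xi)-X$ is nonnegative.
Indeed, $\Psi(\xi)=X$ if $X/2\le X'\le2X$, and $|X-X'|\ge X/2$ otherwise. The
four nonnegative processes $Q$, $|X-X'|$, $\Psi(\xi)$ and $X$ have zero left
limits on $O$. Restricted to $O$, the right side of \eqref{Lpos} is linear in
the process. Therefore
\[
0\le1_O\,dL(Q)=1_O\big(2\,dL(|X-X'|)-dL(X)\big).
\]
Since $dL(X)$ is carried by $\{X_-=0\}$, the lemma follows. \ep

\noindent{\bf Proof of Theorem \ref{thmsing}.}
On the predictable $\sigma$-field of $(0,T]\times\Omega$, take the Lebesgue
decompositions of the measures $dL(X)\,dP$ and $dV\,dP$ with respect to
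$m\otimes P$. We get a predictable set $\Lambda$ with
$(m\otimes P)(\Lambda)=0$, and predictable $\lambda\ge0$ and $b$ in
$L^1(m\otimes P)$, such that
\[
1_{\Lambda^c}\,dL(X)=\lambda\,dm,\qquad 1_{\Lambda^c}\,dV=b\,dm.
\]
These identities hold pathwise, because a predictable process of integrable
variation is determined by the measure it induces on predictable sets. We may
take $\lambda=0$ on $\{X_->0\}$. Let $\Theta=\int1_\Lambda|dV|$. We must show
that $\lambda=0$ almost everywhere for $m\otimes P$.

Let $D=X-X'$. Formula \eqref{tanaka} for $D$ and $-D$ gives
$d|D|={\rm sgn}(D_-)\,dD+d\Xi$, where ${\rm sgn}(0)=0$ and $\Xi$ is
nondecreasing. By \eqref{Lpos},
$\frac12dL(|D|)\le1_{\{D_-=0\}}d|D|\le d\Xi$. Since $\lambda'=0$ on
$\{X'_->0\}$, Lemma \ref{lemcorner} yields
\[
(\lambda-|\lambda-\lambda'|)\,dm\le1_{\{X'_-=0\}}\lambda\,dm\le4\,d\Xi.
\]
Fix $0\le s<t\le T$ and $H\in\Fc_s$. The integral of ${\rm sgn}(D_-)$ against
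$M-M'$ is a martingale, so
\begin{align*}
E\Big[1_H\int_{(s,t]}\lambda\,dm\Big]\le{}&
E\int_{(0,T]}\big(|\lambda-\lambda'|+4|b-b'|\big)\,dm+4E|X_t-X'_t|\\
&+4E\big[1_H(\Theta_t-\Theta_s+\Theta'_t-\Theta'_s)\big].
\end{align*}
Now let $r\uparrow1$. By \eqref{stable} at each fixed time and dominated
convergence with respect to $m$, the first line on the right tends to zero.
Applying \eqref{stable} to $\Theta_t-\Theta_s$ as well, we find
\[
E\Big[1_H\int_{(s,t]}\lambda\,dm\Big]\le8\,E\big[1_H(\Theta_t-\Theta_s)\big].
\]
This inequality between two finite measures extends from the rectangles
$(s,t]\times H$ to all predictable sets. The measure on the left is carried by
$\Lambda^c$, and the one on the right by $\Lambda$. Hence the former is zero.
So $dL(X)$ is carried by $\Lambda$, almost all of whose sections are
$m$-negligible. \ep

From now on $m$ is Lebesgue measure.

\begin{Corollary}\label{corlocal}
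Assume {\bf (H1)}, and let $b$ be progressive with locally integrable paths.

\noindent{\rm (a)} If $X\ge0$ is as in Lemma \ref{lemdrift} and
$dV\le b\,dt$, then $L(X)=0$.

\noindent{\rm (b)} If $dX=b\,dt+dM$ with $M$ a continuous local martingale,
then $b=0$ a.e.\ on $\{X=0\}$.

\noindent{\rm (c)} If moreover $X\ge0$ in {\rm (b)}, then almost surely
$\int_a^t b_s^+/X_s\,ds=\infty$ for all $a<t$ such that $X_a=0$ and $X>0$ on
$(a,t]$.
\end{Corollary}
\pf (a) By \eqref{drift}, $dL(X)$ is absolutely continuous. It is also singular.

(b) Subtracting \eqref{tanaka} for $-X$ from \eqref{tanaka} for $X$ gives
$1_{\{X=0\}}dX=\frac12(dL(X)-dL(-X))$. The continuous local martingale
$\int1_{\{X=0\}}dM$ thus has finite variation, and vanishes. So
$1_{\{X=0\}}b\,dt$ is singular, hence zero.

(c) By stopping we may assume that $M$ and $\int|b|\,dt$ are bounded, and work
on $[0,T]$. Fix $0<\eps<c$. Let $\theta_1$ be the first zero of $X$, let
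$\sigma_n$ be the first time after $\theta_n$ at which $X=\eps$, and let
$\theta_{n+1}$ be the first zero after $\sigma_n$. By (b),
\[
\eps\sum_nP(\sigma_n\le T)
\le E\sum_n\big(X_{\sigma_n\wedge T}-X_{\theta_n\wedge T}\big)
\le E\int_0^T1_{\{0<X_s\le\eps\}}|b_s|\,ds,
\]
and the right side tends to zero with $\eps$. On $[\sigma_n,\theta_{n+1})$ the
process $X_t\exp(-\int_{\sigma_n}^tb_s^+/X_s\,ds)$ is a nonnegative local
supermartingale started at $\eps$. Given $\Fc_{\sigma_n}$, it exceeds $c$ with
probability at most $\eps/c$. So the probability that one of these processes
exceeds $c$ by time $T$ tends to zero with $\eps$.

Suppose that $a<t\le T$ are as in the statement and
$X_t\exp(-\int_a^tb_s^+/X_s\,ds)>c$. For every $\eps<c$ there is then an $n$
with $a<\sigma_n<t<\theta_{n+1}$, and the $n$-th process exceeds $c$ at time
$t$. This event therefore has probability zero. Let $c\downarrow0$. \ep

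\section{The smooth-fit property}

We first need the partition property of \cite{pham}, which holds pathwise.

\begin{Lemma}\label{lempart}
Under {\bf (H3)}, every reflected system satisfies
$\Sc_i=\bigcup_{j\ne i}\Sc_{ij}$.
\end{Lemma}
\pf At a point of $\Sc_i$, choose among the $j\ne i$ with $G^{ij}_-=0$ one for
which $g_{ij}$ is largest. Suppose that $G^{jk}_-=0$ for some $k\ne j$. Then
\[
0=G^{ij}_-+G^{jk}_-=G^{ik}_-+(g_{ij}+g_{jk}-g_{ik}),
\]
and both terms on the right are nonnegative. So $G^{ik}_-=0$ and
$g_{ik}>g_{ij}$. In particular $k\ne i$, which contradicts the choice of $j$.
The point thus lies in $\Sc_{ij}$. The reverse inclusion is obvious. \ep

\begin{Theorem}\label{thmfit}
Assume {\bf (H1)} and {\bf (H3)}, and let $(Y^i)$ be any reflected system.
Then $L(G^{ij})=0$ for all $i\ne j$. The processes $K^i$ and $J(G^{ij})$ are
absolutely continuous, and their densities $k^i$ and $\gamma^{ij}$ satisfy
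\begin{equation}\label{kformula}
k^i=k^j+F^j-F^i-\gamma^{ij}\qquad\mbox{a.e.\ on }\{G^{ij}_-=0\}.
\end{equation}
In particular $k^i=0$ a.e.\ on $\Cc_i$, and $k^i=F^j-F^i-\gamma^{ij}$ a.e.\ on
$\Sc_{ij}$. In the Brownian case the $Y^i$ are continuous and $\gamma^{ij}=0$.
\end{Theorem}
\pf Lemma \ref{lemdrift} applied to $G^{ij}$ gives
\begin{equation}\label{gap}
1_{\{G^{ij}_-=0\}}\big((F^j-F^i)\,dt+dK^j-dK^i\big)
=\tfrac12\,dL(G^{ij})+dJ(G^{ij})\ge0.
\end{equation}

\noindent{\bf 1.} Since $dK^j$ does not charge $\Sc_{ij}$, it follows that
$1_{\Sc_{ij}}dK^i\le|F^j-F^i|\,dt$. By Lemma \ref{lempart}, the sets
$\Sc_{ij}$ together carry $dK^i$. So every $K^i$ is absolutely continuous.

\smallskip
\noindent{\bf 2.} The drift of $G^{ij}$ is now known to be absolutely
continuous, and Corollary \ref{corlocal}(a) gives $L(G^{ij})=0$. Then
\eqref{gap} shows that $J(G^{ij})$ is absolutely continuous and that
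\eqref{kformula} holds. In the Brownian case all local martingales are
continuous. Hence the $Y^i$ are continuous and $J(G^{ij})=0$. \ep

\noindent{\bf Proof of Theorem \ref{thmmain}.}
Theorems \ref{thmdp} and \ref{thmfit} give $L(G^{ij})=0$. Consider the
Brownian case. The limit in (i) is $L_t(G^{ij})$, by
\cite[Corollary VI.1.9]{revyor}. Put
\[
\psi^{ij}=f^j-f^i-\rho g_{ij}.
\]
Since $F^i=f^i-\rho Y^i$, formula \eqref{kformula} becomes
\begin{equation}\label{kpsi}
k^i=k^j+\psi^{ij}\ \mbox{ a.e.\ on }\{G^{ij}=0\},\qquad
k^i=\psi^{ij}\ \mbox{ a.e.\ on }\Sc_{ij}.
\end{equation}
With \eqref{rep} and Lemma \ref{lempart}, this proves (ii) for
$\hat f^i=f^i+k^i$. If the profits are bounded, so is the drift of $G^{ij}$,
and (iii) follows from Corollary \ref{corlocal}(c). \ep

\begin{Remark}\label{remsticky}
{\rm Assumption {\bf (H1)} cannot be replaced by martingale representation.
Smooth fit is known to fail at sticky points in optimal stopping
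\cite{cromor}, \cite{salta}, and we adapt this phenomenon. Let $X\ge0$ be
sticky Brownian motion,
\[
dX_t=1_{\{X_t>0\}}dW_t+\tfrac12\,1_{\{X_t=0\}}dt,\qquad X_0=0.
\]
This equation has a weak solution, the law of $(X,W)$ is unique, and $X$
spends positive time at zero, see \cite{war97}, \cite{engpes}. By uniqueness
in law, $W$ has the predictable representation property in the filtration of
$(X,W)$, see \cite[Theorem III.4.29]{jacshi}. In this filtration take
\[
d=2,\quad\rho=\tfrac12,\quad g_{12}=g_{21}=1,\quad
f^1=-1_{\{X=0\}},\quad f^2=0.
\]
By It\^o's formula, never switching yields $-e^{-X}$ in regime 1 and $0$ in
regime 2. These processes differ by at most one, so the summation in Step 2 of
the appendix shows that no control does better. Thus $G^{12}=1-e^{-X}$ and
\[
L_t(G^{12})=\int_0^t1_{\{X_s=0\}}ds\not\equiv0.
\]
On $\Sc_{12}=\{X=0\}$ we have $k^1=0$ and $\psi^{12}=\frac12$, so \eqref{kpsi}
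fails. If $f^1$ is multiplied by $1-\eps$, with $0<\eps<1$, the switching
region becomes empty. So Theorem \ref{thmstab} below fails too.}
\end{Remark}

\section{Applications}

\subsection{Stability of the switching regions}

Convergence of values does not by itself imply convergence of the regions
where one switches. Smooth fit supplies this implication.

\begin{Theorem}\label{thmstab}
Assume {\bf (H1)} with $\nu=0$, and {\bf (H3)}. All profits below satisfy
{\bf (H2)}.

\smallskip
\noindent{\rm (a)} If $f^{i,n}\to f^i$ in $L^1(\pi)$ for all $i$, then
$k^{i,n}\to k^i$ in $L^1(\pi)$. If in addition $\psi^{ij}\ne0$ a.e.\ for all
$j\ne i$, then $\pi(\Sc_i^n\,\triangle\,\Sc_i)\to0$.

\smallskip
\noindent{\rm (b)} Let $d=2$. For two profit families $f$ and $\tilde f$, put
$\phi=f^1-f^2$ and $\tilde\phi=\tilde f^1-\tilde f^2$. Then
\[
\int_{\Sc_1\triangle\tilde\Sc_1}|\psi^{12}|\,d\pi
+\int_{\Sc_2\triangle\tilde\Sc_2}|\psi^{21}|\,d\pi
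\le2\int|\phi-\tilde\phi|\,d\pi.
\]
\end{Theorem}
\pf (a) The definition of the values gives
$e^{-\rho t}E|Y^{i,n}_t-Y^i_t|\le\sum_j\|f^{j,n}-f^j\|_{L^1(\pi)}$. Arguing
along subsequences, we may assume that all profits and values converge a.e.
Fix a point where they converge and where \eqref{kpsi} holds for every problem
considered. If $k^{i,n}>0$, then $k^{i,n}=\psi^{ij,n}$ and $G^{ij,n}=0$ for
some $j\ne i$. If the same $j$ occurs infinitely often, then $G^{ij}=0$, and
so $k^i\ge\psi^{ij}$. Hence $\limsup_nk^{i,n}\le k^i$ a.e.

The $k^{i,n}$ are uniformly integrable by Theorem \ref{thmdp}, so
$\int(k^{i,n}-k^i)^+d\pi\to0$. By \eqref{rep} at time zero,
$\int k^{i,n}d\pi\to\int k^id\pi$. This proves convergence in $L^1(\pi)$.
Under the additional assumption $k^i>0$ a.e.\ on $\Sc_i$, so
$\pi(\Sc_i\setminus\Sc^n_i)\to0$. Convergence of the values gives
$\pi(\Sc_i^n\setminus\Sc_i)\to0$.

(b) The process $u=Y^1-Y^2$ takes values in $[-g_{12},g_{21}]$, with
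$\Sc_1=\{u=-g_{12}\}$ and $\Sc_2=\{u=g_{21}\}$. Let
$D_t=e^{-\rho t}(u_t-\tilde u_t)$. Its drift is
$e^{-\rho t}(\tilde\phi-\phi-k^1+\tilde k^1+k^2-\tilde k^2)$. We have
$k^1=\tilde k^2=0$ on $\{D>0\}$, and $\tilde k^1=k^2=0$ on $\{D<0\}$. Apply
Tanaka's formula to $|D|$ up to localizing times $\theta_n\uparrow\infty$.
Since $E|D_{\theta_n}|\to0$ by \eqref{rep}, we get
\[
\int_{\{D\ne0\}}(k^1+k^2+\tilde k^1+\tilde k^2)\,d\pi
\le\int|\phi-\tilde\phi|\,d\pi.
\]
This is the classical $L^1$ contraction argument for obstacle problems. Both
symmetric differences lie in $\{D\ne0\}$. For $j\ne i$, \eqref{kpsi} gives
$|\psi^{ij}|=k^i$ on $\Sc_i$, and $|\psi^{ij}|\le\tilde k^i+|\phi-\tilde\phi|$
on $\tilde\Sc_i$. As $\tilde\Sc_1$ and $\tilde\Sc_2$ are disjoint, the result
follows. \ep

\subsection{Optimal stopping}

\begin{Theorem}\label{thmstop}
Assume {\bf (H1)}. Let $R$ be a semimartingale of class {\rm (D)} on $[0,T]$
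with
\[
dR_t=dM_t+dA_t-\psi_t\,dt,
\]
where $M$ is a local martingale, $A$ is predictable and nondecreasing,
$\psi\ge0$, and $dA$ and $\psi\,dt$ are mutually singular. Let $Y$ be the
Snell envelope of $R$. Then $L(Y-R)=0$. In the Brownian case,
\begin{equation}\label{eep}
Y_t=E\Big[R_T+\int_t^T\psi_s1_{\{Y_s=R_s\}}\,ds\,\Big|\,\Fc_t\Big].
\end{equation}
\end{Theorem}
\pf We have $Y_T=R_T$, and $Y+K$ is a martingale for a predictable
nondecreasing $K$ such that $dK$ is carried by $\{Y_-=R_-\}$, see
\cite[Chapter II]{elk81}. The drift of $X=Y-R\ge0$ is $\psi\,dt-dA-dK$, so
$L(X)=0$ by Corollary \ref{corlocal}(a). Then \eqref{drift} reads
\[
dK+1_{\{X_-=0\}}dA+dJ(X)=1_{\{X_-=0\}}\psi\,dt.
\]
The term in $dA$ is dominated by $\psi\,dt$ and singular to it, so it
vanishes. Also $J(X)$ is continuous. In the Brownian case every adapted
c\`adl\`ag process is predictable, so $J(X)$ equals the sum of jumps that it
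compensates. It is therefore zero, and $dK=1_{\{Y=R\}}\psi\,dt$. \ep

\begin{Remark}
{\rm The hypothesis holds for every It\^o process of class (D), with $\psi$
the negative part of its drift. Adding the integral of the driver to the
obstacle, we see that the factor in \cite[Section 4]{elk5} equals one. The
term $dA$ allows for the convex kinks of option payoffs. For example,
\eqref{eep} is the early exercise premium formula for the American put on any
It\^o price process of a Brownian filtration, however rough or path-dependent
its volatility.

It follows that counterexamples such as the one in \cite{jac} require either a
filtration outside {\bf (H1)} or a singular decreasing drift. The latter does
suffice. If $R_t=-L_t(W)$ for $t<T$ and $R_T=|W_T|-L_T(W)$, then $Y=|W|-L(W)$,
so that $Y-R=|W|$ before $T$.}
\end{Remark}

\subsection{The one-dimensional problem}

We return to the model of \cite{pham}. In regime $i$ the state has generator
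$\Lc_i\varphi=\frac12\sigma_i^2\varphi''+b_i\varphi'$ on an interval with
interior $(\ell_0,\ell_1)$, and the profit rate is a function $f_i$ of the
state. The functions $b_i,\sigma_i,f_i$ are Lipschitz, $\sigma_i>0$ on
$(\ell_0,\ell_1)$, the costs satisfy {\bf (H3)}, and $\rho$ is large. From
\cite[Section 3]{pham} we take only the continuity of the value functions
$v_i$ and the dynamic programming principle. Here the dynamics depend on the
regime. We handle this by reading all the $v_i$ along one Brownian path.

\begin{Corollary}
In this model, each $v_i$ is $C^1$ on $(\ell_0,\ell_1)$ with a locally
Lipschitz derivative, and $v_i'=v_j'$ wherever $v_i=v_j-g_{ij}$.
\end{Corollary}
\pf {\bf 1.} Dynamic programming gives $v_i\ge v_j-g_{ij}$. Let $S_i$ be the
set where equality holds for some $j\ne i$. On a compact subinterval $Q$, let
$h$ solve $\rho h-\Lc_ih=f_i$ with the boundary values of $v_i$. Staying in
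regime $i$ until the exit time $\theta$ from $Q$ shows that $v_i\ge h$. If $Q$
does not meet $S_i$, switching inside $Q$ loses at least some $\delta>0$.
Dynamic programming at $\theta\wedge\tau_1$ then shows that
$c=\max_Q(v_i-h)$ satisfies $c\le(c-\delta)^+$. So $v_i=h$ in this case.

On any compact subinterval, take a solution $p$ of $\rho p-\Lc_ip=f_i$ and two
independent positive solutions $\varphi_1,\varphi_2$ of the homogeneous
equation. The two facts just proved say that $(v_i-p)/\varphi_1$ is a concave
function of $\varphi_2/\varphi_1$, locally affine outside $S_i$. This is the
classical concave characterization, see \cite{daykar}. Hence $v_i$ is locally
a difference of convex functions, and
\[
\tfrac12v_i''(dx)=-F_i(x)\,dx-\mu_i(dx),\qquad
F_i=\frac{f_i+b_iv_i'-\rho v_i}{\sigma_i^2},
\]
where $v_i'$ is the left derivative and $\mu_i$ is a nonnegative Radon measure
carried by $S_i$. The functions $F_i$ are locally bounded.

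\smallskip
\noindent{\bf 2.} Let $W$ be a real Brownian motion started inside a compact
subinterval $Q$. Let $\theta$ be its exit time from $Q$ and $L^a$ its local
time at level $a$. By the It\^o--Tanaka and occupation formulas, the processes
$Y^i_t=v_i(W_{t\wedge\theta})$ form a reflected system, with
\[
F^i_t=F_i(W_t)1_{\{t<\theta\}},\qquad
K^i_t=\int L^a_{t\wedge\theta}\,\mu_i(da).
\]
Theorem \ref{thmfit} gives $dK^i\le C\,dt$ with
$C=\max_j\sup_Q|F_j-F_i|$. For every Borel function $\varphi\ge0$ we get
\[
\int\varphi(a)L^a_\theta\,\mu_i(da)=\int_0^\theta\varphi(W_t)\,dK^i_t
\le C\int\varphi(a)L^a_\theta\,da.
\]
Take expectations. Since $0<E[L^a_\theta]<\infty$ in the interior of $Q$, we
have $\mu_i(da)\le C\,da$ there. So $v_i''$ is locally bounded. Finally, the
$C^1$ function $v_i-v_j+g_{ij}\ge0$ has zero derivative at its zeros. \ep

Only Step 1 of the proof of Theorem \ref{thmfit} is needed here, because the
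occupation formula is available. Theorem \ref{thmsing} replaces this formula
when there is no one-dimensional state.

\section*{Appendix: Proof of Theorem \ref{thmdp}}

\noindent{\bf 1.} Put $y^i_t=e^{-\rho t}Y^i_t$,
$\bar y^i_t=y^i_t+\int_0^te^{-\rho u}f^i_u\,du$ and
$\delta_t=\max_{j,l}|f^j_t-f^l_t|$. Costs are nonnegative and one may never
switch, so
\[
|y^i_t|\le E\Big[\int_t^\infty e^{-\rho u}\max_j|f^j_u|\,du\,\Big|\,\Fc_t\Big].
\]
Controls in $\Ac^i_t$ can be pasted along events of $\Fc_t$. The essential
supremum is thus an increasing limit, and it commutes with conditioning on
$\Fc_s$ for $s\le t$.

A control of $\Ac^i_t$ may be used from time $s\le t$. Conversely, replacing
each $\tau_n$ by $\tau_n\vee t$ turns a control of $\Ac^i_s$ into one of
$\Ac^i_t$, with the same regimes after $t$ and no larger discounted costs.
Therefore
\[
E[\bar y^i_t|\Fc_s]\le\bar y^i_s
\le E\Big[\bar y^i_t+\int_s^te^{-\rho u}\delta_u\,du\,\Big|\,\Fc_s\Big].
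\]
So $\bar y^i$ is a supermartingale with continuous mean. It has a c\`adl\`ag
version, which is of class (D). Let $\bar K^i$ be the nondecreasing process in
its Doob--Meyer decomposition. By the second inequality, the predictable
finite variation process $\int e^{-\rho u}\delta_u\,du-\bar K^i$ is a
submartingale, hence nondecreasing. Thus $d\bar K^i=e^{-\rho t}k^i\,dt$ with
$0\le k^i\le\delta$. This gives the dynamics of $Y^i$, and \eqref{rep} follows
because $y^i_t\to0$ in $L^1$. An immediate switch shows that $G^{ij}_t\ge0$
a.s.\ for each $t$, hence for all $t$ by right continuity.

\smallskip
\noindent{\bf 2.} It remains to show that $d\bar K^i$ is carried by $\Sc_i$.
Let $G^i=\min_{j\ne i}G^{ij}$ and $\alpha\in\Ac^i_t$. By \eqref{rep}, for
$n\ge0$,
\[
y^{\kappa_n}_{\tau_n}=E\Big[\int_{\tau_n}^{\tau_{n+1}}
e^{-\rho s}(f^{\kappa_n}_s+k^{\kappa_n}_s)\,ds
+e^{-\rho\tau_{n+1}}\big(G^{\kappa_n\kappa_{n+1}}_{\tau_{n+1}}
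-g_{\kappa_n\kappa_{n+1}}\big)+y^{\kappa_{n+1}}_{\tau_{n+1}}
\,\Big|\,\Fc_{\tau_n}\Big].
\]
Sum over $n$, discard the nonnegative terms in $k$ and $G$ for $n\ge1$, and
use $E|y^{\kappa_n}_{\tau_n}|\to0$. We obtain
\[
E[\Pi_t(\alpha)|\Fc_t]\le y^i_t
-E\big[\bar K^i_{\tau_1}-\bar K^i_t+e^{-\rho\tau_1}G^i_{\tau_1}\,\big|\,\Fc_t\big].
\]
A maximizing sequence of controls therefore provides stopping times
$\theta_n\ge t$ such that
$\bar K^i_{\theta_n}-\bar K^i_t+e^{-\rho\theta_n}G^i_{\theta_n}\to0$ in $L^1$,
and a.s.\ along a subsequence. On the event $\{\inf_{[t,u]}G^i>0\}$ we then
have $\theta_n>u$ eventually, so that $\bar K^i_u=\bar K^i_t$. Taking all
rational $t<u$, we see that $d\bar K^i$ does not charge
$\{G^i>0,\ G^i_->0\}$. Since $\bar K^i$ is continuous and $G^i$ has countably
many jumps, $d\bar K^i$ is carried by $\{G^i_-=0\}=\Sc_i$. \ep

\end{document}
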